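\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\floatname{algorithm}{Procedure}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sobs}{\hat\Sigma_{obs}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Learning Gaussian graphical models with\\ arbitrary low-rank confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks estimated with Gaussian graphical models are distorted by latent confounders. Existing guarantees restrict the strength of the confounders, their spread over the variables, or their dependence on the signal. We ask what can be learned when only their number is limited: the $n\times p$ data matrix is altered by an arbitrary matrix of rank $r$, which may depend on the data. For graphs of degree $d$, we give a polynomial-time procedure that estimates the precision matrix with entrywise error $O(\sqrt{r\ln p/n})$ outside a set of $O(rd)$ nodes. If edges have strength at least $\kappa$, it makes $O(rd^2)$ edge errors from $O(r\ln p/\kappa^2)$ samples. This number of errors is optimal even with unlimited data. For bounded degree and $n\gtrsim\ln p/\kappa^2$, we show that the minimax number of errors has order $\min\{p,\,r+r^2/(n\kappa^2)\}$, with breakdown at $r=n/2$. We also find the minimax squared Frobenius error, $pd\ln p/n+r$. Making $O(r)$ errors thus takes $(r+\ln p)/\kappa^2$ samples, and a lower bound for low-degree polynomials indicates that efficient methods need the product $r\ln p/\kappa^2$.
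\end{abstract}

\section{Introduction}

Gaussian graphical models (GGM) are a standard way to turn measurements such as gene expression levels or stock returns into a network. The edges are the nonzero off-diagonal entries of the precision matrix $\Omega=\Sigma^{-1}$, and a sparse graph on $p$ nodes can be learned from a number of samples that is logarithmic in $p$ \cite{MB,CLL}. Real measurements also carry batch effects, market movements and other latent confounders. These create edges that do not belong to the graph of interest.

Two remedies are common. They start from two forms of the same model,
\begin{equation}\label{eq:classical}
\Sigma_{obs}=\Sigma+L_\Sigma,\qquad \Sigma_{obs}^{-1}=\Omega-L_\Omega,
\end{equation}
where $L_\Sigma$ and $L_\Omega$ have low rank. PCA+GGM deletes leading principal components before estimating the graph \cite{Parsana}. The latent variable GGM (LVGGM) fits a sparse and a low-rank matrix jointly \cite{CPW}.

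Wang, Franks and Oh \cite{WFO} compared the two. They found that success depends on the strength of the confounder, on how evenly it is spread, and on its alignment with the eigenvectors of $\Sigma$. Their aim was to spare the user from guessing which kind of confounding is present, and they proposed running the two methods in sequence. They also raised the case of confounders that are correlated with the signal. Their theorems cover PCA+GGM with one independent confounder that points along an eigenvector of $\Sigma$.

We pursue the same aim by assuming nothing about the confounders except their number. The clean data matrix may be changed by any matrix of rank $r$, even one chosen after seeing the data. Exact recovery is then impossible, because a confounder acting on two variables looks like an edge. The questions are how far this ambiguity can spread, and how much data and computation it takes to learn the rest of the graph.

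Our contributions are the following, for graphs of degree at most $d$ with edges of strength at least $\kappa$.
\begin{itemize}
\item We give a polynomial-time procedure that recovers the graph exactly outside a set of $O(rd)$ nodes, from $O(r\ln p/\kappa^2)$ samples. It makes $O(rd^2)$ edge errors in total. Both orders are optimal. The procedure needs no eigengap, incoherence or independence, and it does not need to know $r$.
\item We determine the minimax number of edge errors for bounded degree, and the minimax Frobenius error. The first contains a term $r^2/(n\kappa^2)$, which shows that $r$ confounders can fabricate far more than $r$ disjoint edges.
\item We prove that low-degree polynomials fail when $n=o(r\ln p/\kappa^2)$. This matches the sample size of our procedure, including the logarithm.
\end{itemize}

Section~\ref{sec:setup} reviews earlier work and introduces the model and the procedure. Section~\ref{sec:theory} states the results and compares them with those for PCA+GGM and LVGGM. Section~\ref{sec:conclusion} lists open questions. Complete proofs are in the appendix.

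We use the following notation. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and entrywise maximum norms. The largest $\ell_1$ norm of a column is $\|\cdot\|_{L_1}$, and the sum of the $k$ largest singular values is $\|\cdot\|_{(k)}$. Sets in subscripts select subvectors and submatrices, $e_i$ is a standard basis vector, and $\sd$ is symmetric difference. Throughout, $p\ge3$, $r,d\ge1$, and
\[
\delta=\sqrt{\ln p/n}.
\]
Constants $C$, and those hidden in $\asymp$, depend only on the number $M$ in \eqref{eq:class} unless we say otherwise.

\section{Problem setup and review}\label{sec:setup}

\subsection{Gaussian graphical models}

Let $X\in\R^{n\times p}$ have independent $N(0,\Sigma)$ rows, and let $S=X^\T X/n$. The edge set $E$ consists of the pairs $i\ne j$ with $\Omega_{ij}\neq0$. Fix $M\ge2$. Much as in \cite{CLL,WFO}, we work with the class
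\begin{equation}\label{eq:class}
\cU(d)=\{\Omega:\ \Omega\succeq M^{-1}I,\ \ \|\Omega\|_{L_1}\le M,\ \ E\text{ has maximum degree at most }d\}.
\end{equation}
The eigenvalues of $\Omega$ and $\Sigma$ then lie in $[M^{-1},M]$. The subclass $\cU(d,\kappa)$ also requires $|\Omega_{ij}|\ge\kappa$ on every edge.

\subsection{PCA+GGM, LVGGM and related methods}

The theory of principal component removal assumes that the confounders are strong and spread over many variables \cite{FLM,Parsana,WFO}. The RSVP estimator \cite{RSVP} tolerates a much wider range of strengths, but its bounds still need spread loadings and independent confounders.

For LVGGM, Chandrasekaran, Parrilo and Willsky \cite{CPW} prove exact recovery from $n\gtrsim p$ samples under incoherence and irrepresentability conditions. Ren and Zhou \cite{RZ} reach the entrywise rate $\delta$ when the entries of $L_\Omega$ are themselves of order $\delta$. Frobenius bounds are known under spikiness or incoherence conditions \cite{ANW,MEH}. Recently, Peng and Shen \cite{PS} allowed an indefinite $L_\Omega$ and outlying samples, again under conditions that make the decomposition identifiable.

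In the discussion of \cite{CPW}, Wainwright \cite{Wain} asked what can be done when such identifiability conditions fail. The rejoinder suggested measuring consistency on the identifiable part of the model. It also raised the possibility of learning the sparse component alone from $n\ll p$ samples. Theorem~\ref{thm:rc} gives one answer to both questions.

\subsection{Arbitrary low-rank confounding}

We observe
\begin{equation}\label{eq:model}
Y=X+L,\qquad \rank(L)\le r,
\end{equation}
and write $\Sobs=Y^\T Y/n$. The random matrix $L$ may depend on $X$ and $\Omega$ in any way. We call the confounding \emph{classical} if $L=ZF^\T$, where $F\in\R^{p\times r}$ is fixed and $Z$ is a standard Gaussian matrix independent of $X$.

Model \eqref{eq:model} contains \eqref{eq:classical} with any signs and any mixture of strengths. Indeed, if $\Sigma^{-1/2}\Sigma_{obs}\Sigma^{-1/2}-I$ has rank $r$, we may take $Y=X\Sigma^{-1/2}(\Sigma^{-1/2}\Sigma_{obs}\Sigma^{-1/2})^{1/2}\Sigma^{1/2}$. It also contains the correlated confounders of \cite[Appendix B]{WFO}, the corruption of $r$ whole variables, and the corruption of $r$ whole samples studied in robust statistics \cite{CGR,SCV}.

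\subsection{Random controls}

Consider the function $x_i+y_j-x^\T\Sigma y$ of two vectors $x,y\in\R^p$. It equals $\Omega_{ij}$ as soon as either $y=\Omega e_i$ or $x=\Omega e_j$. Replacing $\Sigma$ by $\Sobs$ adds sampling noise, and it adds the matrix
\begin{equation}\label{eq:K}
K=\Sobs-S=(L^\T Y+X^\T L)/n,
\end{equation}
which is symmetric, has rank at most $2r$, and may be huge. Now force $x$ to vanish on a set $A$. Then $y$ can move in the directions $\Omega e_k$, $k\in A$, without changing $x^\T\Sigma y$, and this freedom can be used to reach the kernel of $K$. A second set $A'$ does the same for $x$.

Procedure~\ref{proc:rc}, which we call RC, draws $A$ and $A'$ at random and restricts $x$ and $y$ to
\[
\cC=\{x\in\R^p:\ \|x\|_2\le2M,\ \ \|x\|_1\le3M\sqrt{\bar r}\},
\]
where $\bar r\ge r$ is an integer. The two sets act like negative controls \cite{GS} or the two proxies of proximal causal inference \cite{MGT}. In those works the analyst supplies valid controls. Here a random choice is valid for almost all nodes. The $\ell_1$ restriction is in the spirit of CLIME \cite{CLL}.

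\begin{algorithm}[h]
\caption{Random controls (RC)}\label{proc:rc}
\begin{algorithmic}[1]
\Statex \textbf{Input}: $\Sobs$; bounds $M$, $d$, $\bar r$; edge strength $\kappa$
\Statex \textbf{Output}: estimates $\hat\Omega$ and $\hat E$
\State Draw independent sets $A$ and $A'$. Each contains every node independently with probability $\rho=1/(32(d+1))$.
\State For all $i\le j$, compute
\[
\omega_{ij}=\min_{x\in\cC,\ x_A=0}\ \ \max_{y\in\cC,\ y_{A'}=0}\ \{x_i+y_j-x^\T\Sobs\,y\}.
\]
\State Run steps 1 and 2 independently $\lceil40\ln p\rceil$ times. Let $\hat\Omega_{ij}=\hat\Omega_{ji}$ be the median of the values $\omega_{ij}$.
\State Let $\tilde E$ contain the pairs $i\ne j$ with $|\hat\Omega_{ij}|>\kappa/2$. Greedily choose $\hat E\subseteq\tilde E$ that is maximal subject to having degree at most $d$.
\end{algorithmic}
\end{algorithm}

By duality, each $\omega_{ij}$ is the value of a second-order cone program. Solving it to accuracy $\delta$ takes polynomial time and changes only constants below. The random sets are independent of $(X,L)$.

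\section{Theoretical analysis and model comparisons}\label{sec:theory}

We first bound the error of RC. We then determine what is possible with unlimited computation, and give evidence that efficient methods cannot close the difference.

\subsection{Convergence analysis of RC}

\begin{theorem}\label{thm:rc}
Let $\Omega\in\cU(d)$, let $Y$ follow \eqref{eq:model}, and suppose $r\le\bar r\le n/\ln p$. With probability at least $1-2p^{-3}$, there is a set $B$ of at most $2048\,r(d+1)$ nodes such that
\[
\max_{i,j\notin B}|\hat\Omega_{ij}-\Omega_{ij}|\le C_1\sqrt{\frac{\bar r\ln p}{n}}.
\]
If also $\Omega\in\cU(d,\kappa)$ and $n>4C_1^2\,\bar r\ln p/\kappa^2$, then on the same event $\tilde E$ and $E$ agree on all pairs of nodes outside $B$, and
\[
|\hat E\sd E|\le3d|B|=O(rd^2).
\]
\end{theorem}
\begin{proof}
The vectors $K\Omega e_k$ span a space of dimension at most $2r$. All but $O(rd)$ of them are likely to be short combinations of those indexed by a random set. This gives each of $x$ and $y$ a feasible choice in the kernel of $K$, and the two choices bound $\omega_{ij}$ from both sides. See Appendix~\ref{app:rc}.
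\end{proof}

The bound does not involve the size of $L$, and it has no bias term. The size of $B$ does not depend on $n$, $p$ or $\kappa$. For a bounded number of confounders, the rate outside $B$ is the rate $\delta$ of unconfounded data. We have not optimized the constants.

The set $B$ consists of the nodes whose confounding cannot be reproduced from a random sample of other nodes. The user does not learn this set, and that is unavoidable. If the data follow a perfect matching with positive correlations, any one of its edges could be the work of a confounder.

\subsection{Minimax rates}

Define the minimax number of edge errors by
\[
\cR=\inf_{\hat E}\ \sup_{\Omega\in\cU(d,\kappa)}\ \sup_{L}\ \E|\hat E\sd E|,
\]
where $\hat E$ ranges over all estimators and $L$ over all confounders allowed by \eqref{eq:model}. In this subsection $p$ exceeds an absolute constant, $\epsilon>0$ is fixed, and constants may also depend on $\epsilon$.

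\begin{theorem}\label{thm:hamming}
\textup{(a)} Suppose $\kappa\le1/(2d+2)$ and $r(d+1)\le p$. For every $n$, we have $\cR\ge rd(d+1)/4$. For every estimator, the smallest set of nodes that meets all wrong pairs has worst-case expected size at least $rd/2$. Both bounds hold already for classical confounding. In particular,
\[
\cR\asymp rd^2\qquad\text{if } n\ge Cr\ln p/\kappa^2.
\]
\textup{(b)} Suppose $\kappa\le1/4$. With constants that also depend on $d$,
\[
\cR\asymp
\begin{cases}
\min\Big\{p,\ r+\dfrac{r^2}{n\kappa^2}\Big\} & \text{if } n\ge(2+\epsilon)r\ \text{ and }\ n\ge C\ln p/\kappa^2,\\[2ex]
p & \text{if } n\le2r\ \text{ or }\ n\le\ln p/(32\kappa^2).
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:frob}
Suppose $r\le p$, $d\le\sqrt p$, $n\ge d^2\ln p$ and $n\ge(2+\epsilon)r$. Then
\[
\inf_{\hat\Omega}\ \sup_{\Omega\in\cU(d)}\ \sup_L\ \E\|\hat\Omega-\Omega\|_F^2\ \asymp\ \frac{pd\ln p}{n}+r.
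\]
The upper bound needs only $n\ge(2+\epsilon)r$. The lower bound holds already for classical confounding.
\end{theorem}
\begin{proof}[Proof of Theorems \ref{thm:hamming} and \ref{thm:frob}]
The upper bound in Theorem~\ref{thm:hamming}(a) follows from Theorem~\ref{thm:rc} with $\bar r=r$. The other upper bounds use Procedure~\ref{proc:mr} below and are proved in Appendix~\ref{app:upper}. The lower bounds are proved in Appendix~\ref{app:lower}.
\end{proof}

To describe the second procedure, put $W_\Delta=X\Delta X^\T-\Tr(\Delta\Sigma)I_n$ for $\Delta\in\R^{p\times p}$. Call the pair $(X,\Omega)$ \emph{typical} if two families of inequalities hold, with the constant $C_0$ of Lemma~\ref{lem:typical}. First, for every set $T$ of nodes and every $k\ge1$,
\begin{equation}\label{eq:T1}
\|(S-\Sigma)_{TT}\|_{(k)}\le C_0(\sqrt{kb}+b),\qquad b=|T|(k+\ln p)/n.
\end{equation}
Second, for every $s\ge1$ and $1\le k\le n$, every $\Delta$ with at most $s$ nonzero entries, and every orthogonal projection $Q$ of rank $n-k$,
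\begin{equation}\label{eq:T2}
\frac1n|\Tr(QW_\Delta)|\le C_0\Big\{\Big(\delta\sqrt s+\frac{k}{\sqrt n}\Big)\|\Delta\|_F+(\delta^2s+k)\|\Delta\|_2\Big\}.
\end{equation}

\begin{algorithm}[h]
\caption{Minimum-rank fit (MR)}\label{proc:mr}
\begin{algorithmic}[1]
\Statex \textbf{Input}: $Y$; a class, either $\cU(d)$ or $\cU(d,\kappa)$
\Statex \textbf{Output}: a precision matrix $\Omega'$ and its edge set $E'$
\State Among all typical pairs $(X',\Omega')$ with $\Omega'$ in the class, choose one that minimizes $\rank(Y-X')$.
\end{algorithmic}
\end{algorithm}

MR does not use $r$. Its constraints are semialgebraic, so the choice can be made measurably. We do not know how to compute it efficiently. It applies the minimum distance principle \cite{DL} to the rank metric, and \eqref{eq:T2} is an analogue of resilience \cite{SCV} with subspaces in place of subsets of the sample.

Theorem~\ref{thm:hamming}(b) describes three regimes when $r\ll p$ and $n\ge C\ln p/\kappa^2$. If $n\gtrsim r/\kappa^2$, each confounder costs a bounded number of edges. If $(2+\epsilon)r\le n\ll r/\kappa^2$, each costs about $r/(n\kappa^2)$ edges, until the total reaches order $p$. If $n\le2r$, no estimator beats the empty graph by more than a constant factor. The middle regime comes from Lemma~\ref{lem:coupling}: the variance of \emph{every} entry of an $n\times t$ Gaussian matrix can be raised by a factor $1+\theta$ through a perturbation of rank $O(\theta\sqrt{nt}+\ln 2t)$.

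\subsection{Computational limits}

For bounded degree and $r\ll p$, Theorem~\ref{thm:hamming} shows that $O(r)$ errors are attainable exactly when $n\gtrsim(r+\ln p)/\kappa^2$. RC needs $n\gtrsim r\ln p/\kappa^2$. The next result concerns the range between the sum and the product.

\begin{theorem}\label{thm:lowdeg}
Let $a\ge1$ be an integer, $r\ge4$, $\kappa\le1/4$ and $k=r^a\le p^{1/4}$. There are two laws $\PP_0$ and $\PP_1$ for $Y$ with the following properties.
\begin{itemize}
\item[(i)] $\PP_0$ is an unconfounded model in $\cU(1,\kappa)$, with edge set $E_0$. $\PP_1$ is a mixture of models in $\cU(1,\kappa)$ with classical confounding of rank at most $r$, each with $|E\sd E_0|=k$.
\item[(ii)] If $D(n+D)\le r\ln^2p/(64a\kappa)^2$, every polynomial $f$ of degree at most $D$ in $Y$ satisfies
\[
(\E_1f-\E_0f)^2\le\big(e^{4p^{-1/4}}-1\big)\operatorname{Var}_0(f).
\]
\end{itemize}
\end{theorem}
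\begin{proof}
We replace $k$ random edges of a matching by confounding along nearly orthogonal directions of $\R^r$. See Appendix~\ref{app:lowdeg}.
\end{proof}

An estimator with at most $k/10$ expected errors gives a test between $\PP_0$ and $\PP_1$: reject when $|\hat E\sd E_0|\ge k/2$. Both error probabilities are then at most $1/5$. Take $a=3$ and let $r\to\infty$. MR solves this testing problem once $n\ge3r$ and $n\ge C\ln p/\kappa^2$, since it then makes $O(r^2)$ errors. Yet if $n=o(r\ln p/\kappa^2)$, part (ii) applies with $D/\ln p\to\infty$. Failure at such degrees is the usual evidence that no polynomial-time test exists \cite{Hopkins,KWB}. The theorem itself is about polynomials, and it does not rule out all algorithms.

\subsection{Generalizations}

\begin{itemize}
\item \textit{Preprocessing:} Centering, regressing out surrogate variables and deleting principal components all subtract a data-dependent matrix of some rank $k$. Our upper bounds apply to the processed data with $r+k$ in place of $r$. So when $n\gtrsim(r+k)\ln p/\kappa^2$, removing $k$ components, however badly chosen, adds $O(kd^2)$ to the error bound for RC.

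\item \textit{Large eigenvalues and non-Gaussian data:} The proof of Theorem~\ref{thm:rc} bounds the error outside $B$ by
\begin{equation}\label{eq:zeta}
\zeta=\max_{x,y\in\cC}|x^\T(S-\Sigma)y|\le9M^2\bar r\,\|S-\Sigma\|_\infty.
\end{equation}
That step uses only the degree bound and $\|\Omega\|_{L_1}\le M$. For uniformly sub-Gaussian coordinates the error is therefore $O(\bar r\delta)$, however large the top eigenvalues of $\Sigma$ are. At the population level $\zeta=0$, and $\Omega$ is recovered exactly outside $B$.

\item \textit{Hubs:} Let $H$ be an unknown set of $h$ nodes with complement $R$, and suppose only that $I_H\oplus\Omega_{RR}\in\cU(d)$. Replace the columns of $X$ in $R$ by their population regression residuals on those in $H$, and whiten the columns in $H$. This changes $X$ by rank at most $h$, and the new precision matrix is $I_H\oplus\Omega_{RR}$. Our upper bounds therefore apply to the graph among the non-hub nodes, with $r+h$ in place of $r$.
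\end{itemize}

\subsection{Comparison with PCA+GGM and LVGGM}

For one strong confounder along an eigenvector $v$ of $\Sigma$ with eigenvalue $\lambda$, the PCA+GGM bound of \cite{WFO} has order $\sqrt{p/n}+\lambda\|v\|_\infty^2$ and needs $n\ge p$. It improves to $\delta+1/p$ under a large eigengap and $\|v\|_\infty=O(p^{-1/2})$. Theorem~\ref{thm:rc} gives the rate $\delta$ for every rank-one confounder, at the price of $O(d)$ nodes.

Deleting principal components does not confine the damage in this way. Let $\Sigma=I$ and $p\ge16n$. With probability at least $1-e^{-p/32}$, the $n$-th singular value of $X$ is at least $\sqrt p/2$ \cite{DS}. Let $w$ be a unit vector with $m=\lfloor p/(12n)\rfloor$ equal nonzero entries. Let $P$ be a reflection that sends the $n$-th right singular vector of $X$ to $w$, and put $Y=XP$. Then $\rank(Y-X)\le1$. After deleting any number of leading components below $n$, the remaining covariance matrix dominates $(p/4n)ww^\T$. So $m$ of the variances passed to the GGM step are at least $3$, although their true value is $1$.

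For LVGGM, the standard squared Frobenius bound has order $(pd\ln p+rp)/n$ under incoherence \cite{MEH}. Its second term pays for estimating the low-rank component. Theorem~\ref{thm:frob} shows that if only $\Omega$ is wanted, $rp/n$ can be replaced by $r$ without any condition on the confounders. This is smaller whenever $p>n$.

The earlier results are stronger in one respect. Under their identifiability conditions they can recover every edge, which Theorem~\ref{thm:hamming}(a) rules out here.

\subsection{Tuning parameter selection}

PCA+GGM requires the number of components to delete, and LVGGM requires a penalty that sets the rank. In Theorem~\ref{thm:rc}, the size of $B$ depends on the true rank $r$, and the input $\bar r$ affects only the noise level. For edge selection we can take $\bar r$ to be the largest integer that satisfies the sample size conditions of the theorem. The guarantee then holds for every $r\le\bar r$, so the rank need not be estimated. The inputs $M$ and $d$ may be upper bounds and $\kappa$ a lower bound, with the guarantee stated in terms of those inputs.

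\section{Conclusion}\label{sec:conclusion}

A sparse Gaussian graph can be learned without deciding what kind of confounding is present. Any $r$ confounders hide at most $O(rd)$ nodes, and the rest of the graph can be found in polynomial time from $O(r\ln p/\kappa^2)$ samples. At that sample size, adversarial confounders cost the same order of edges as independent Gaussian ones.

Several questions remain. Theorem~\ref{thm:hamming}(b) does not give the sharp dependence on a growing degree. We do not know whether the rate in Theorem~\ref{thm:frob} is attainable in polynomial time for large $r$, or whether Theorem~\ref{thm:lowdeg} can be strengthened to a reduction from a standard hard problem. Our study is theoretical. RC solves $O(p^2\ln p)$ convex programs, and a faster version would be needed before testing it on large gene networks.

\appendix
\section{Proofs}

\textbf{Proof outline.} Lemma~\ref{lem:typical} contains all that the upper bounds need about the clean sample. Lemmas~\ref{lem:rep} and~\ref{lem:game} are deterministic and lead to Theorem~\ref{thm:rc}. We then compare two typical pairs to analyze MR. Lemmas~\ref{lem:coupling} and~\ref{lem:fano} supply the lower bounds, and the last subsection proves Theorem~\ref{thm:lowdeg}.

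\begin{lemma}\label{lem:typical}
There is $C_0\ge1$, depending only on $M$, such that $(X,\Omega)$ is typical with probability at least $1-p^{-4}$ for every $\Omega\in\cU(d)$.
\end{lemma}
\begin{proof}
Fix $H\in\R^{n\times n}$ and $\Delta\in\R^{p\times p}$. Then $\Tr(HW_\Delta)$ is a centered quadratic form in independent standard Gaussians, with matrix $H^\T\otimes\Sigma^{1/2}\Delta\Sigma^{1/2}$. By the Hanson--Wright inequality \cite{RV}, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:HW}
|\Tr(HW_\Delta)|\le C\big(\|H\|_F\|\Delta\|_F\sqrt u+\|H\|_2\|\Delta\|_2\,u\big).
\end{equation}
For an $m\times m$ matrix $G$, the norm $\|G\|_{(k)}$ is the maximum of $\Tr(U^\T GV)$ over $U,V$ in the spectral unit ball of $\R^{m\times k}$. This ball has a $1/4$-net of at most $9^{mk}$ points. Restricting $U$ and $V$ to the net loses at most a factor $2$. Note that $\|VU^\T\|_2\le1$ and $\|VU^\T\|_F\le\sqrt k$.

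For \eqref{eq:T1}, take $H=I$, take $\Delta=VU^\T$ supported on $T\times T$ with $U,V$ in the net, and take $u=10|T|(k+\ln p)$. Here $\Tr(W_\Delta)=n\Tr(U^\T(S-\Sigma)_{TT}V)$. A union bound over $T$, $k$ and the net has failure probability at most
\[
\sum_{m,k\ge1}2p^m\,81^{mk}e^{-10mk}p^{-10m}\le p^{-8}.
\]

For \eqref{eq:T2}, use $|\Tr(QW_\Delta)|\le|\Tr W_\Delta|+\|W_\Delta\|_{(k)}$. Fix one of the at most $p^{2s}$ supports of size $s$. For the first term, apply \eqref{eq:HW} with $H=I$ and $u=10s\ln p$. For the second, apply it with $u=10(nk+s\ln p)$ and $H=VU^\T$, where $U,V$ lie in the net for $\R^{n\times k}$, and bound $\|H\|_F$ by $\sqrt k$ and $\|H\|_2$ by $1$. In each case the right side of \eqref{eq:HW} is a norm in $\Delta$. A $1/2$-net of its unit ball has at most $5^s$ points, and a bound on this net extends to all $\Delta$ with that support at the cost of a factor $2$. The total failure probability is at most
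\[
\sum_{s\ge1}2\cdot5^sp^{-8s}\Big(1+\sum_{k\ge1}81^{nk}e^{-10nk}\Big)\le12p^{-8}.
\]
Since $\sqrt{k(nk+s\ln p)}\le k\sqrt n+n\delta\sqrt s$ for $k\le n$, we obtain \eqref{eq:T2}. Finally, $13p^{-8}\le p^{-4}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rc}}\label{app:rc}

Fix $(X,L)$, and let $w_k=K\Omega e_k$ with $K$ as in \eqref{eq:K}. Say that a set $T$ of nodes \emph{represents} node $i$ if $w_i=\sum_kc_kw_k$ for a vector $c$ that is supported on $T\setminus\{i\}$, has fewer than $4r$ nonzero entries, and satisfies $\|c\|_2\le1$. Write $\cN(T)$ for $T$ together with its neighbors in the true graph.

\begin{lemma}\label{lem:rep}
Every set $T$ has fewer than $4r$ elements that $T$ does not represent.
\end{lemma}
\begin{proof}
Suppose $T_0$ consists of $4r$ such elements. Let $W$ have columns $w_k$, $k\in T_0$, and let $\Pi$ be the orthogonal projection onto its row space. Since $\Tr\Pi\le2r$, some $i\in T_0$ has $\Pi_{ii}\le1/2$. From $W\Pi=W$ we get $w_i=\sum_{k\in T_0\setminus\{i\}}c_kw_k$ with $c_k=\Pi_{ki}/(1-\Pi_{ii})$. Since $\sum_k\Pi_{ki}^2=\Pi_{ii}$, we have $\|c\|_2^2=\Pi_{ii}/(1-\Pi_{ii})\le1$. So $T$ represents $i$, a contradiction.
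\end{proof}

\begin{lemma}\label{lem:game}
Suppose that
\begin{itemize}
\item[(a)] $A\cup A'$ is disjoint from $\cN(\{i,j\})$,
\item[(b)] $A\setminus\cN(A')$ represents $i$, and
\item[(c)] $A'\setminus\cN(A)$ represents $j$.
\end{itemize}
Then $|\omega_{ij}-\Omega_{ij}|\le\zeta$, with $\zeta$ as in \eqref{eq:zeta}.
\end{lemma}
\begin{proof}
Let $c$ be the vector given by (b), and put $y^*=\Omega(e_i-c)$. The vector $e_i-c$ has at most $4r$ nonzero entries and Euclidean norm at most $\sqrt2$. Its $\ell_1$ norm is therefore at most $\sqrt{8r}$, so $y^*\in\cC$. By (a) and (b), the support of $e_i-c$ avoids $\cN(A')$, so $y^*_{A'}=0$. Thus $y^*$ is feasible. By (a), the support of $c$ avoids $\cN(\{j\})$, so $y^*_j=\Omega_{ij}$.

Moreover, $Ky^*=w_i-\sum_kc_kw_k=0$. Hence
\[
\Sobs\,y^*=Sy^*=e_i-c+(S-\Sigma)y^*.
\]
Every feasible $x$ vanishes on $A$, so $x^\T c=0$, and
\[
x_i+y^*_j-x^\T\Sobs\,y^*=\Omega_{ij}-x^\T(S-\Sigma)y^*\ge\Omega_{ij}-\zeta.
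\]
This gives $\omega_{ij}\ge\Omega_{ij}-\zeta$.

Now let $c'$ be the vector given by (c), and put $x^*=\Omega(e_j-c')$. By the same argument, $x^*$ is feasible, $x^*_i=\Omega_{ij}$ and $Kx^*=0$. For every feasible $y$, the objective at $(x^*,y)$ equals $\Omega_{ij}-y^\T(S-\Sigma)x^*$. This gives $\omega_{ij}\le\Omega_{ij}+\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rc}]
\emph{The exceptional set.} We use the double counting behind Clarkson's sampling lemma \cite{Clarkson,GW}. With $(X,L)$ fixed, define
\[
\eta_i=\PP\big(i\notin\cN(A')\text{ and }A\setminus\cN(A')\text{ does not represent }i\big).
\]
A representation of $i$ never uses $i$ itself, so this event is independent of the event $i\in A$. Thus $\rho\eta_i$ is the probability that $i$ belongs to $A\setminus\cN(A')$ and is not represented by it. Lemma~\ref{lem:rep} gives $\rho\sum_i\eta_i\le4r$. Therefore
\[
B=\{i:\eta_i>1/16\}\quad\text{satisfies}\quad|B|\le64r/\rho=2048\,r(d+1).
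\]

\emph{The median.} Let $i,j\notin B$. Condition (a) of Lemma~\ref{lem:game} fails with probability at most $4(d+1)\rho=1/8$. The probability that (a) holds and (b) fails is at most $\eta_i$. Since $A$ and $A'$ are exchangeable, the probability that (a) holds and (c) fails is at most $\eta_j$. So each run gives $|\omega_{ij}-\Omega_{ij}|\le\zeta$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-(40\ln p)/8}=p^{-5}$. A union bound over pairs costs $p^{-3}$.

\emph{The noise.} Suppose $(X,\Omega)$ is typical. Sort the entries of $x\in\cC$ by magnitude and cut them into blocks of size $\bar r$. The Euclidean norms of the blocks sum to at most $\|x\|_2+\|x\|_1/\sqrt{\bar r}\le5M$. By \eqref{eq:T1} with $k=1$, and since $\bar r\delta^2\le1$,
\[
\zeta\le25M^2\max_{|T|\le2\bar r}\|(S-\Sigma)_{TT}\|_2\le C_1\sqrt{\bar r}\,\delta,\qquad C_1=150M^2C_0.
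\]
With Lemma~\ref{lem:typical}, this proves the first claim.

\emph{The edges.} Under the extra assumptions, $\zeta<\kappa/2$, so $\tilde E$ and $E$ agree outside $B$. Every false edge of $\hat E$ meets $B$, so there are at most $d|B|$ of them. At most $d|B|$ missed edges meet $B$. Any other missed edge lies in $\tilde E$, so by maximality it has an endpoint $i\notin B$ of degree $d$ in $\hat E$. The true degree of $i$ is at most $d$, so $i$ has no more missed edges than false edges. Each false edge has at most one endpoint outside $B$. Hence there are at most $d|B|$ of these missed edges, and $|\hat E\sd E|\le3d|B|$.
\end{proof}

\subsection{Upper bounds in Theorems \ref{thm:hamming}(b) and \ref{thm:frob}}\label{app:upper}

The losses of MR are at most $p^2$ and $M^2p$, so the event that $(X,\Omega)$ is not typical adds $O(1)$ to each risk. Assume it is typical. Let $(X',\Omega')$ be the pair chosen by MR, and use primes for its associated matrices. Then $\rank(Y-X')\le r$, so $\rank(X-X')\le2r$.

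Choose an orthogonal projection $Q$ of rank $n-2r$ with $QX=QX'$. Then
\[
(n-2r)\Tr(\Delta(\Sigma-\Sigma'))=\Tr(QW'_\Delta)-\Tr(QW_\Delta).
\]
Since $n-2r\ge\epsilon n/(2+\epsilon)$, inequality \eqref{eq:T2} gives, for every $\Delta$ with at most $s$ nonzero entries,
\begin{equation}\label{eq:pair}
|\Tr(\Delta(\Sigma-\Sigma'))|\le C\Big\{\Big(\delta\sqrt s+\frac r{\sqrt n}\Big)\|\Delta\|_F+(\delta^2s+r)\|\Delta\|_2\Big\}.
\end{equation}
Put $\Xi=\Omega'-\Omega=\Omega(\Sigma-\Sigma')\Omega'$. Each row and column of $\Xi$ has at most $2d+1$ nonzero entries.

\begin{proof}[Upper bound in Theorem \ref{thm:frob}]
Take $\Delta=\Xi$ and $s=(2d+1)p$ in \eqref{eq:pair}. The left side equals $\Tr(\Xi\Sigma\Xi\Sigma')\ge M^{-2}\|\Xi\|_F^2$, and $\|\Xi\|_2\le M$. Solving the quadratic inequality gives $\|\Xi\|_F^2\le C(\delta^2s+r^2/n+r)\le C(pd\delta^2+r)$.
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{thm:hamming}(b)]
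Constants may now depend on $d$. The empty graph makes at most $pd$ errors, so it suffices to bound $m=|E'\sd E|$ by $C(r+r^2/(n\kappa^2))$ in the first case of the theorem.

Each pair in $E'\sd E$ gives an entry with $|\Xi_{ij}|\ge\kappa$. Select such entries greedily. After selecting $(i,j)$, discard every candidate $(i',j')$ with $\Xi_{ij'}\ne0$ or $\Xi_{i'j}\ne0$. Each step removes at most $2(2d+1)^2$ candidates. We obtain ordered index sets $J$ and $J'$ of size $t\ge m/(2(2d+1)^2)$ for which $\Xi_{JJ'}$ is diagonal. If $t<8r$ we are done, so assume $t\ge8r$.

Let $U$ consist of the columns of $\Omega$ in $J$. Let $V$ consist of the columns of $\Omega'$ in $J'$, with signs chosen so that the diagonal matrix
\[
\Gamma=U^\T(\Sigma-\Sigma')V\quad\text{satisfies}\quad\Gamma\succeq\kappa I_t.
\]
Both $U$ and $V$ have spectral norm at most $M$. Their columns have at most $d+1$ nonzero entries and $\ell_1$ norm at most $M$. We claim that
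\begin{equation}\label{eq:claim}
\kappa t\le C\big(t\delta+r\sqrt{t/n}\big).
\end{equation}

\emph{Case $t>n$.} Apply \eqref{eq:pair} to $\Delta=VU^\T$. Its left side is $\Tr\Gamma\ge\kappa t$. We have $s\le(d+1)^2t$, $\|\Delta\|_F\le M^2\sqrt t$ and $\|\Delta\|_2\le M^2$. Since $\delta\le1$ and $r\le r\sqrt{t/n}$, this gives \eqref{eq:claim}.

\emph{Case $t\le n$.} The matrix $S-S'$ has rank at most $4r$. Choose an orthogonal projection $\Pi$ on $\R^t$ of rank $t-4r$ with $U^\T(S-S')V\Pi=0$. Put $N=U^\T(S-\Sigma)V$ and $N'=U^\T(S'-\Sigma')V$. Then $\Gamma\Pi=(N'-N)\Pi$, so
\[
\kappa t/2\le\Tr(\Gamma\Pi)\le|\Tr N|+|\Tr N'|+\|N\|_{(4r)}+\|N'\|_{(4r)}.
\]
By \eqref{eq:T1} with $|T|\le2$ and $k=1$, we have $|\Tr N|\le tM^2\|S-\Sigma\|_\infty\le Ct\delta$. Next let $T$ be the union of the supports of the columns of $U$ and $V$, so that $|T|\le2(d+1)t$. By \eqref{eq:T1} with $k=4r$,
\[
\|N\|_{(4r)}\le M^2\|(S-\Sigma)_{TT}\|_{(4r)}\le C\big(r\sqrt{t/n}+\delta\sqrt{rt}+rt/n+t\delta^2\big).
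\]
The same bounds hold for $N'$. Since $r\le t\le n$ and $\delta\le1$, this gives \eqref{eq:claim}.

If $n\kappa^2/\ln p$ exceeds a large enough constant, the term $Ct\delta$ in \eqref{eq:claim} is at most $\kappa t/2$. Then $t\le Cr^2/(n\kappa^2)$, as required.
\end{proof}

\subsection{Lower bounds in Theorems \ref{thm:hamming} and \ref{thm:frob}}\label{app:lower}

The next lemma combines an eigenvalue counting argument of Erd\H{o}s, Schlein and Yau \cite{ESY} with the link between interlacing and low-rank perturbations \cite{Thompson}.

\begin{lemma}\label{lem:coupling}
Let $0<\theta\le1$. There is a coupling of an $n\times t$ matrix $G$ with independent $N(0,1)$ entries and an $n\times t$ matrix $G'$ with independent $N(0,1+\theta)$ entries such that, with probability at least $1/2$,
\[
\rank(G-G')\le50\big(\theta\sqrt{nt}+\ln 2t\big).
\]
\end{lemma}
\begin{proof}
By transposing, we may assume $t\le n$. Let $G_0$ be an $n\times t$ standard Gaussian matrix, and let $\mu_1>\dots>\mu_t>0$ be the eigenvalues of $G_0^\T G_0$. Put $l_0=\lceil48\ln2t\rceil$ and $k=\max\{l_0,\lfloor20\theta\sqrt{nt}\rfloor\}$. Then $k$ is at most the stated bound.

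\emph{Counting eigenvalues.} Let $g_j$ be column $j$ of $G_0$. Let $\nu_{j,1}>\dots>\nu_{j,t-1}$ be the squared singular values of the matrix of the other columns, and let $\xi_{j,a}$ be the inner product of $g_j$ with its $a$-th left singular vector. For each $j$, the $\xi_{j,a}$ are independent standard Gaussians.

Consider the event that $\mu_1\le25n$ and that $\sum_a\xi_{j,a}^2\ge l/2$ for every $j$ and every run of $l\ge l_0$ consecutive indices $a$. We have $\PP(\mu_1>25n)\le e^{-9/2}$ \cite{DS} and $\PP(\chi^2_l<l/2)\le e^{-l/16}$. So the event has probability at least $1-e^{-9/2}-t^3e^{-l_0/16}\ge1/2$.

On this event, suppose an interval $[x,(1+\theta)x]$ contains $m>l_0$ of the $\mu_i$. By interlacing, it contains $m-1$ consecutive $\nu_{j,a}$ for each $j$. Put $z=x+\mathrm{i}\theta x$. The Schur complement formula gives
\[
\big[(G_0^\T G_0-z)^{-1}\big]_{jj}=\Big(\|g_j\|_2^2-z-\sum_a\frac{\nu_{j,a}\xi_{j,a}^2}{\nu_{j,a}-z}\Big)^{-1}.
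\]
All terms subtracted in the parentheses have nonnegative imaginary part. Each $\nu_{j,a}$ in the interval contributes at least $\xi_{j,a}^2/(2\theta)$ to it, for a total of at least $m/(8\theta)$. Therefore
\[
\frac{m}{2\theta x}\le\operatorname{Im}\Tr(G_0^\T G_0-z)^{-1}\le\frac{8\theta t}{m}.
\]
Since $x\le25n$, this gives $m\le20\theta\sqrt{nt}$. So every such interval contains at most $k$ eigenvalues.

\emph{Building the perturbation.} Put $\mu_i'=(1+\theta)\mu_i$. On the event above, $\mu_i'>\mu_i>\mu'_{i+k}$ whenever $i+k\le t$. So within each residue class of indices modulo $k$, the two sequences strictly interlace. For $i$ in such a class, put
\[
v_i^2=-\prod_j(\mu_i-\mu'_j)\Big/\prod_{j\ne i}(\mu_i-\mu_j),
\]
with products over the class. These numbers are positive by interlacing. On that class, $\diag(\mu)+vv^\T$ has eigenvalues $\mu'_j$, because its characteristic polynomial agrees with $\prod_j(x-\mu'_j)$ at every $\mu_i$.

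Write $\Lambda=\diag(\sqrt{\mu_1},\dots,\sqrt{\mu_t})$. Combining the classes gives $R\succeq0$ of rank at most $k$ such that $\Lambda^2+R$ has eigenvalues $\mu_i'$. The matrix $\Lambda'=(I+\Lambda^{-1}R\Lambda^{-1})^{1/2}\Lambda$ has singular values $\sqrt{\mu_i'}$, and $\rank(\Lambda'-\Lambda)\le k$. Off the event, put $\Lambda'=\sqrt{1+\theta}\,\Lambda$.

Let $O_1\in\R^{n\times t}$ and $O_2\in\R^{t\times t}$ be uniformly random matrices with orthonormal columns, independent of each other and of $G_0$. Put $G=O_1\Lambda O_2^\T$ and $G'=O_1\Lambda'O_2^\T$. The law of each is invariant under left and right orthogonal transformations, and each has the required law of singular values. So each has the required law.
\end{proof}

The following bound for unconfounded data is a standard application of Fano's inequality.

\begin{lemma}\label{lem:fano}
Let $p$ be large, $d\le\sqrt p$, $\theta\le1/(2d)$, $n\theta^2\le\ln p/32$ and $L=0$. For every estimator there is $\Omega\in\cU(d,\theta)$ with $\E|\hat E\sd E|\ge pd/32$.
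\end{lemma}
\begin{proof}
Take $d$ left groups and $d$ right groups of nodes, all disjoint and of size $q=\lfloor p/(2d)\rfloor\ge\sqrt p/4$. Join each left group to each right group by an independent uniform perfect matching. The resulting graph $E$ has $m=d^2q\ge pd/4$ edges. Let $\Omega$ be $I$ plus $\theta$ times its adjacency matrix. Then $\Omega\in\cU(d,\theta)$ and $\|\Omega-I\|_2\le1/2$. The Kullback--Leibler divergence of $N(0,\Omega^{-1})$ from $N(0,I)$ is at most $\|\Omega-I\|_F^2=2m\theta^2$. So the mutual information between $E$ and $X$ is at most $m\ln p/16$.

A fixed set of $f$ pairs is contained in $E$ with probability at most $(e/q)^f$, because $(q-j)!/q!\le(e/q)^j$. If a fixed graph $H$ has $|H\sd E|\le m/4$, then $|H|\le5m/4$ and $E$ contains at least $3m/4$ edges of $H$. For large $p$, this has probability at most $2^{5m/4}(e/q)^{3m/4}\le p^{-m/4}$. Fano's inequality for approximate recovery (data processing applied to the event below) gives
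\[
\PP\big(|\hat E\sd E|\le m/4\big)\le\frac{m\ln p/16+\ln2}{m\ln p/4}\le\frac12.
\]
The average risk is therefore at least $m/8\ge pd/32$.
\end{proof}

\begin{proof}[Lower bounds in Theorem \ref{thm:hamming}]
For disjoint sets $T_1,\dots,T_j$ of size $m\le1/(2\kappa)$, put
\[
\Omega^{j,m}=I-\kappa\sum_{l\le j}\one_{T_l}\one_{T_l}^\T,\qquad\text{so that}\qquad(\Omega^{j,m})^{-1}=I+\frac{\kappa}{1-\kappa m}\sum_{l\le j}\one_{T_l}\one_{T_l}^\T.
\]
This matrix lies in $\cU(m-1,\kappa)$, and its graph consists of $j$ cliques. If $j\le r$, unconfounded data from $\Omega^{j,m}$ have the same law as data from $\Omega=I$ with classical confounding.

(a) Take $j=r$ and $m=d+1$. Every clique edge is an error under one of the two models, so the two risks sum to at least $rd(d+1)/2$. A set that meets all clique edges has at least $rd$ nodes, which gives the second bound.

(b) Taking $m=2$ and $j=\min\{r,\lfloor p/2\rfloor\}$ gives $\cR\ge j/2$ for every $n$.

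Suppose $n\kappa^2\ge\ln p$, and put $t=\lfloor\min\{p/2,\ r^2/(400^2n\kappa^2)\}\rfloor$. If $r<100\ln p$ or $t=0$, then $r^2/(n\kappa^2)\le Cr$ and the previous bound suffices. Otherwise compare $I$ with $\Omega^{t,2}$. Replace the two columns of each of the $t$ pairs by their sum and difference, divided by $\sqrt2$. Under both models the entries are then independent. The only change is that the $n\times t$ matrix of sums has variance $1$ under the first model and $1+\theta$ under the second, where $\theta=2\kappa/(1-2\kappa)\le4\kappa\le1$.

Lemma~\ref{lem:coupling} couples the two clean samples $X$ and $X'$ so that, with probability at least $1/2$,
\[
\rank(X-X')\le200\kappa\sqrt{nt}+50\ln p\le r.
\]
Under the second model let $Y=X'$. Under the first, let $Y=X'$ on this event and $Y=X$ otherwise. The data coincide with probability at least $1/2$, and the graphs differ in $t$ edges. So $\cR\ge t/4$, which completes the first case.

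If $n\le2r$, draw independent clean samples from $I$ and from $\Omega^{\lfloor p/2\rfloor,2}$. Let $Y$ take its first $\lfloor n/2\rfloor$ rows from one and its remaining rows from the other. Then $Y$ is within rank $r$ of both, so $\cR\ge\lfloor p/2\rfloor/2$. If $n\le\ln p/(32\kappa^2)$, apply Lemma~\ref{lem:fano} with degree $1$ and $\theta=\kappa$.
\end{proof}

\begin{proof}[Lower bound in Theorem \ref{thm:frob}]
Classical confounding can turn $\Sigma=I$ into a diagonal covariance matrix with $r$ entries equal to $2$ and the rest equal to $1$. The two precision matrices lie in $\cU(d)$ and have squared distance $r/4$, so the risk is at least $r/16$. Next apply Lemma~\ref{lem:fano} with $\theta^2=\ln p/(32n)$ to the estimator $\hat E=\{i<j:|\hat\Omega_{ij}|>\theta/2\}$. Each edge error contributes at least $\theta^2/4$ to $\|\hat\Omega-\Omega\|_F^2$. So the risk is also at least $pd\theta^2/128$.
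\end{proof}

\subsection{Proof of Theorem \ref{thm:lowdeg}}\label{app:lowdeg}

\begin{proof}
\emph{Nearly orthogonal directions.} We use DeVore's construction \cite{DeVore}. Choose a prime $q\in(\sqrt r/2,\sqrt r]$. Then $q^4\ge r$, so there are at least $k$ polynomials of degree below $4a$ over $\mathbb F_q$. To each, assign the indicator vector of its graph in $\mathbb F_q^2$, divided by $\sqrt q$. Distinct polynomials agree at fewer than $4a$ points. Since $q^2\le r$, we obtain unit vectors $u_1,\dots,u_k\in\R^r$ with $|u_l^\T u_{l'}|\le8a/\sqrt r$ for $l\ne l'$.

\emph{The two laws.} Form $k$ groups of $g=\lfloor p/(2k)\rfloor\ge p/(4k)$ pairs of nodes, all disjoint. Leftover nodes are independent standard Gaussians. Under $\PP_0$, each pair has precision block $I_2-\kappa\one\one^\T$. Its covariance is $I_2+\gamma\one\one^\T$, where $\gamma=\kappa/(1-2\kappa)$.

Under $\PP_1$, choose one pair independently and uniformly from each group, and call the chosen set $J$. Give the chosen pairs the precision block $I_2$. In each sample, draw an independent $Z\sim N(0,I_r)$ and add $\sqrt\gamma\,u_l^\T Z$ to both coordinates of the pair chosen from group $l$. This gives (i).

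Replace each pair of columns by its sum and difference, scaled to unit variance. This linear change preserves degrees. Under $\PP_0$, all entries become independent standard Gaussians. Under $\PP_1$ and given $J$, the rows become independent $N(0,I+\Psi_J)$ vectors. The only nonzero entries of $\Psi_J$ join the sums of the pairs chosen from two different groups $l,l'$. They equal $2\kappa u_l^\T u_{l'}$, and so are at most $\beta=16a\kappa/\sqrt r$ in absolute value.

\emph{The Hermite expansion.} We follow the overlap method used for sparse PCA \cite{DKWB}. Let $h_\alpha$ be the orthonormal Hermite polynomials in the $np$ entries. By Cauchy--Schwarz, it suffices to prove
\begin{equation}\label{eq:hermite}
\sum_{|\alpha|\le D}(\E_1h_\alpha)^2=\E_{J,J'}\sum_{|\alpha|\le D}\E_1[h_\alpha\mid J]\,\E_1[h_\alpha\mid J']\le e^{4p^{-1/4}},
\end{equation}
where $J'$ is an independent copy of $J$.

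Fix $J$ and $J'$, and let $t=|J\cap J'|$. A term of the inner sum vanishes unless $\alpha$ involves only the sum columns of the $t$ common pairs. On these columns, $\Psi_J$ and $\Psi_{J'}$ equal the same matrix $\Psi$, and $\|\Psi\|_F\le\beta t$. The inner sum is thus the squared norm of the functional ``expectation under $N(0,I+\Psi)^{\otimes n}$'' on polynomials of degree at most $D$, taken in $L^2$ of the standard Gaussian law. This norm is invariant under rotations, so we may take $\Psi=\diag(\psi_1,\dots,\psi_t)$.

Under $N(0,1+\psi)$, the univariate Hermite polynomials of odd degree have mean zero. The one of degree $2j$ has squared mean $\binom{2j}{j}4^{-j}\psi^{2j}$, the coefficient of $x^j$ in $(1-\psi^2x)^{-1/2}$. So the terms with $|\alpha|=2j$ sum to the coefficient of $x^j$ in $\prod_l(1-\psi_l^2x)^{-n/2}$. Comparing the power series of the logarithms shows that this is at most the coefficient of $x^j$ in $(1-\beta^2t^2x)^{-n/2}$. For $2j\le D$, the latter is at most
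\[
\frac{(n+D)^j(\beta t)^{2j}}{j!}\le\frac{\big(\beta t\sqrt{D(n+D)}\big)^{2j}}{(2j)!}.
\]
By the assumption on $D$, the inner sum is at most $\exp(\beta t\sqrt{D(n+D)})\le p^{t/4}$. Finally, $t$ is binomial with parameters $k$ and $1/g$. Hence
\[
\E\,p^{t/4}\le\exp(kp^{1/4}/g)\le\exp(4k^2p^{-3/4})\le\exp(4p^{-1/4}),
\]
which proves \eqref{eq:hermite}.
\end{proof}

\end{document}
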